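\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\newcommand{\T}{{\mathrm T}}
\newcommand{\nb}{{\rm nb}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\title{\bf\large A LEDERMANN THEOREM FOR LINKED FACTOR ANALYSIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linked factor analysis fits a $q$-factor model to several data sets, each of which records only some of the $d$ variables. Its theory rests on the claim that the model is identified exactly when the data sets are connected by overlaps of at least $q$ variables. Neither direction of this claim holds in general. We determine, for every $q$ and every design linked in this way, the dimension of the set of models that share a generic distribution of the observed data. It is given by counting parameters, with exactly one family of exceptions: designs whose core becomes bipartite after removing $q-1$ variables. These can observe half of all covariances and still leave a one-parameter ambiguity. Every other linked design determines the model up to finitely many solutions if and only if $(d-q)^2-(d+q)$ is at least the number of unobserved entries of the covariance matrix. The theorem contains both the Ledermann bound for complete data and the odd-cycle criterion for one factor. We also prove uniqueness under explicit conditions. In particular, when $q<(d-1)/2$, overlaps of $q+1$ variables are always generically sufficient.
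\end{abstract}

\section{Introduction}

Factor models describe the dependence among many variables through a few latent ones. A Gaussian model with $d$ variables and $q$ factors has covariance matrix
\begin{equation}\label{eq:cov}
\Sigma=\Lambda\Lambda^\T+\Psi,
\end{equation}
where $\Lambda\in\mathbb R^{d\times q}$ and $\Psi$ is positive diagonal. After discounting rotations of $\Lambda$, it has
\begin{equation}\label{eq:kappa}
\kappa=d(q+1)-q(q-1)/2
\end{equation}
free parameters. In neural recordings, split questionnaires and file matching, no single data set contains all the variables. Instead there are $K$ data sets on subsets $V_1,\ldots,V_K$, and the model is used to infer the covariances of pairs that were never recorded together. This is the Linked Factor Analysis (LINFA) of \citet{vinci}. It can succeed only if the observed blocks of $\Sigma$ determine the rest.

\citet[Lemma~3.1]{vinci} states that, for $q<(d-1)/2$, this happens if and only if the sets are \emph{$q$-linked}, that is, connected by overlaps of at least $q$ variables. The uniqueness, consistency and asymptotic normality of the maximum likelihood estimator are derived from that statement. Its proof takes $\Psi$ to be determined by the individual blocks. If $\Psi$ is known, linkage does suffice for generic loadings. This principle underlies the completion methods of \citet{bishop} and \citet{zhengtang}; see \citet{zheng} for a recent global alignment method. However, $\Psi$ is unknown, and a small block does not determine its own part of it. The question is then whether all the blocks together do.

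Exact answers are classical in two extreme cases. With complete data, the model is generically locally identified exactly when the bound $(d-q)^2\ge d+q$ of \citet{ledermann} holds \citep{shapiro,drton}, and globally identified when the inequality is strict \citep{bekker}. With one factor and a connected pattern of usable covariances, it is identified exactly when the pattern contains an odd cycle \citep{stanghellini,vicard}. Between these cases, sufficient conditions have been given for several factors with correlated errors \citep{grzebyk} and for file matching \citep{ahfock}. For arbitrary patterns the problem is low-rank completion with an unobserved diagonal, for which there are randomized tests \citep{singer} and combinatorial sufficient conditions \citep{jjt}. We know of no earlier characterization for linked designs with $q\ge2$.

In this paper, we give that characterization. In Section~\ref{sec:framework}, we describe two obstructions to identifiability: too few observed covariances, and a rescaling symmetry of certain bipartite designs. In Section~\ref{sec:main}, we show that a linked design has no other obstruction to finite identifiability. We then give conditions for uniqueness and discuss when linkage is necessary. In Section~\ref{sec:examples}, we apply the results to common designs, and in Section~\ref{sec:conclusions}, we state what remains open.

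\section{Linked Designs}\label{sec:framework}

\subsection{Framework}
Throughout, $1\le q<d$. A \emph{design} is a family of distinct nonempty sets $V_1,\ldots,V_K$ with union $V=\{1,\ldots,d\}$. The distribution of the centered data determines, and is determined by, the entries $\Sigma_O$, where $O=\cup_k V_k\times V_k$. The \emph{graph} $G$ of the design has vertex set $V$ and an edge $ij$ whenever $i\ne j$ and $(i,j)\in O$. Let $N$ be the number of distinct observed variances and covariances, that is, $d$ plus the number of edges. Then
\begin{equation}\label{eq:df}
N-\kappa=\tfrac12\left\{(d-q)^2-(d+q)-|O^c|\right\}.
\end{equation}

\begin{definition}[\sc Linkage; \citealp{vinci}]
A design is $m$-linked if the graph on $\{1,\ldots,K\}$ that joins $k$ and $l$ when $|V_k\cap V_l|\ge m$ is connected.
\end{definition}

The \emph{identified set} of $(\Lambda,\Psi)$ is
\[
\mathcal S=\big\{(\tilde\Lambda\tilde\Lambda^\T,\tilde\Psi):\ \tilde\Lambda\in\mathbb R^{d\times q},\ \tilde\Psi\text{ positive diagonal},\ (\tilde\Lambda\tilde\Lambda^\T+\tilde\Psi)_O=\Sigma_O\big\}.
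\]
It is semialgebraic, so it is finite exactly when its dimension is zero. A property holds for \emph{generic} parameters if it holds outside a set of Lebesgue measure zero. We write $\lambda_i\in\mathbb R^q$ for the $i$-th row of $\Lambda$. Generically, any $q$ rows are linearly independent.

\subsection{Two obstructions}
The first obstruction is the parameter count: generically, $\dim\mathcal S\ge\kappa-N$.

For the second, suppose that $V$ is partitioned into sets $T,A,B$, where $|T|=q-1$ and no edge lies inside $A$ or inside $B$. Let $w$ be a unit vector orthogonal to $\lambda_i$ for all $i\in T$. For $\tau>0$, put
\begin{equation}\label{eq:scale}
\tilde\lambda_i=\lambda_i+(\tau^{\sigma_i}-1)(w^\T\lambda_i)\,w,
\end{equation}
where $\sigma_i=0,1,-1$ on $T,A,B$, respectively. Then $\tilde\lambda_i^\T\tilde\lambda_j=\lambda_i^\T\lambda_j$ on every edge. For $\tau$ near $1$, the change on the diagonal can be absorbed by $\Psi$. The ambiguity survives the addition of a variable with at most $q$ neighbors, because the loadings of that variable can be adjusted to match its covariances.

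\begin{definition}[\sc Anchored bipartite design]
The core of $G$ is the graph left after repeatedly deleting vertices with at most $q$ neighbors. A design is anchored bipartite if its core is nonempty and becomes bipartite after deleting some $q-1$ vertices.
\end{definition}

The core does not depend on the order of deletion. A design in which some $V_k$ has at least $q+2$ elements is never anchored bipartite.

\section{Identifiability}\label{sec:main}

\subsection{Dimension of the identified set}
Our main result covers all linked designs, whatever the number of data sets, their sizes, and the number of times each variable is recorded.

\begin{theorem}[\sc Ledermann theorem for linked designs]\label{theo:main}
For a $q$-linked design and generic $(\Lambda,\Psi)$,
\[
\dim\mathcal S=
\begin{cases}
\max\{\kappa-N,\,1\} & \text{if the design is anchored bipartite},\\
\max\{\kappa-N,\,0\} & \text{otherwise}.
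\end{cases}
\]
\end{theorem}

For $K=1$, Theorem~\ref{theo:main} is the theorem of \citet{shapiro}. For $q=1$, it is the odd-cycle criterion. In general, it shows that once a design is linked, and apart from the one exceptional family, only the number of missing covariances matters and not their positions.

\begin{corollary}[\sc Exact criterion]\label{coro:main}
Consider a $q$-linked design and generic $(\Lambda,\Psi)$.
\begin{enumerate}
\item[(i)] The set $\mathcal S$ is finite if and only if the design is not anchored bipartite and
\begin{equation}\label{eq:ledermann}
(d-q)^2\ \ge\ d+q+|O^c|.
\end{equation}
\item[(ii)] For any positive sampling proportions of the $K$ data sets, the Fisher information about $(\Lambda,\Psi)$ has rank $\kappa-\dim\mathcal S$.
\item[(iii)] If $(d-q)^2\ge d+q$, the set of $q$-factor covariance matrices that agree with $\Sigma$ on $O$ also has dimension $\dim\mathcal S$.
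\end{enumerate}
\end{corollary}

By (ii), the condition in (i) is exactly what makes the information nonsingular modulo rotations, as the likelihood asymptotics of LINFA require. By (iii), when the condition fails and $q<(d-1)/2$, the missing covariances cannot be estimated consistently.

Most of Theorem~\ref{theo:main} extends to a larger class. Call a design \emph{sequential} if it can be ordered so that $|V_1|>q$ and each later set shares at least $q$ variables with the \emph{union} of the earlier ones. This is the type of overlap used by \citet{bishop}.

\begin{theorem}[\sc Sequential designs]\label{theo:seq}
Suppose that $G$ contains the graph of a sequential design on $V$. For generic $(\Lambda,\Psi)$, we have $\dim\mathcal S=\kappa-N$ if $N<\kappa$, and $\dim\mathcal S\le1$ otherwise.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. They move the loading vector of one variable onto that of another. In the limit this rearranges the edges of $G$, keeps their number, and cannot reduce the ambiguity. Repeating the operation concentrates the graph around one clique. A counting argument then trades the remaining edges for known diagonal entries, except in two configurations. Linkage rules out one of them, and the other leads to the anchored bipartite designs.

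The operation itself is the classical shift of extremal combinatorics \citep{kelmans}. Its algebraic use goes back to Kalai \citep[see][]{kalai}, and its colored form to \citet{babson}. Related collapsing arguments give the rigid partition criteria of \citet{klm}.

\subsection{Uniqueness}
A finite identified set may have more than one element. To state conditions that exclude this, recall that a design is \emph{decomposable} if it can be ordered so that, for every $k>1$, the set $V_k\cap(V_1\cup\cdots\cup V_{k-1})$ lies inside one earlier set. Serial designs and designs with a common block of anchor variables are decomposable.

\begin{theorem}[\sc Uniqueness]\label{theo:unique}
Consider a $q$-linked design and generic $(\Lambda,\Psi)$. The entries $\Sigma_O$ determine $\Psi$, $\Sigma$, and $\Lambda$ up to rotation in each of the following cases:
\begin{enumerate}
\item[(a)] the design is decomposable and $N>\kappa$;
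\item[(b)] the design is $(q+1)$-linked and $q<(d-1)/2$;
\item[(c)] every $V_k$ has at least $q+2$ elements and $d>3q$.
\end{enumerate}
\end{theorem}

Part (a) extends the theorem of \citet{bekker} to incomplete data. Part (b) shows that the sufficiency claim of \citet{vinci} becomes generically true, under the same bound on $q$, if the overlaps contain one more variable.

\subsection{Necessity of linkage}
\begin{proposition}[\sc When linkage is needed]\label{prop:nec}
A decomposable design in which no set contains another determines a generic $\Sigma$ only if it is $q$-linked. For every $q\ge2$, there is a design with $K=3$ that is not $q$-linked and determines a generic $\Sigma$.
\end{proposition}

For such decomposable designs, identifiability is therefore completely decided away from the boundary $N=\kappa$: the set $\mathcal S$ is generically a single point if and only if the design is $q$-linked and $N>\kappa$.

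\section{Examples}\label{sec:examples}

\paragraph{Sliding windows.} Let $V_k=\{k,\ldots,k+b-1\}$. If $b=q+1$, the design is $q$-linked but $N-\kappa=-q$, so the identified set has dimension $q$ for every $d$. If $b=q+2$, then $N-\kappa=d-2q-1$. The identified set is then infinite for $d\le2q$, finite for $d=2q+1$, and a single point for $d\ge2q+2$.

\paragraph{Common anchors.} Let $V_k$ consist of $q$ common variables and $t_k\ge1$ variables of its own. Then $N-\kappa=\sum_k\binom{t_k}2-q$. With $t_k=2$, the model is identified when $K>q$ and is not identified when $K<q$. For instance, $q=5$, $K=4$, $d=13$ satisfies the linkage and dimension assumptions of \citet{vinci}, yet there is a curve of compatible covariance matrices.

\paragraph{Two lists.} Let $|T|=q-1$ and $|A|=|B|\ge2$, and observe $T\cup\{a,b\}$ for all $a\in A$ and $b\in B$. This design is $q$-linked and observes more than half of the entries of $\Sigma$. For large $d$, its identified set has dimension exactly one.

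\paragraph{A sequential design.} For $q=2$, take $\{1,2,3,4\}$, $\{1,2,5\}$, $\{3,4,6\}$ and $\{5,6,7\}$. Here $N=\kappa$ and the design is not anchored bipartite. However, the minor of $\Sigma$ with rows $\{3,4,5\}$ and columns $\{1,2,6\}$ is fully observed and vanishes, so $\dim\mathcal S=1$. Thus Theorem~\ref{theo:main} does not extend unchanged to sequential designs.

\section{Conclusions}\label{sec:conclusions}
We determined the generic dimension of the identified set for every $q$-linked design and every number of factors. Linkage must be supplemented by the inequality in Equation~\eqref{eq:ledermann} and by the exclusion of anchored bipartite designs. Nothing else is needed for finite identifiability.

Two questions are not settled here. First, we have not determined the number of solutions when $\mathcal S$ is finite and Theorem~\ref{theo:unique} does not apply. Second, we have not characterized designs that are not linked. Even with $\Psi$ known, that problem contains generic graph rigidity in dimension $q-1$, which was only recently characterized in dimension three \citep{jt}.

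\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proofs of Main Results}\label{app:proofs}
The auxiliary lemmas are stated and proved in Appendix~\ref{app:lemmas}. They use only the notation of Appendix~\ref{app:notation}.

\subsection{Linearization}\label{app:notation}
From now on, graphs have $n\ge q$ vertices and may have loops. A loop counts as one edge and represents a known diagonal entry of $\Lambda\Lambda^\T$. A $k$-clique is a set of $k$ pairwise adjacent vertices, with or without loops. For $\Lambda\in\mathbb R^{n\times q}$ of rank $q$, let
\[
\mathcal T_\Lambda=\{\Lambda X^\T+X\Lambda^\T:X\in\mathbb R^{n\times q}\},\qquad
\mathcal F(G,\Lambda)=\{\Delta\in\mathcal T_\Lambda:\Delta_{ij}=0\text{ for all edges }ij\}.
\]
The map $X\mapsto\Lambda X^\T+X\Lambda^\T$ has a kernel of dimension $\binom q2$. The space $\mathcal T_\Lambda$ is unchanged if $\Lambda$ is multiplied on the right by an invertible matrix. Let $f(G)$ be the minimum of $\dim\mathcal F(G,\Lambda)$, which is attained at generic $\Lambda$. Adding edges cannot increase $f$. Define the \emph{excess}
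\[
e(G)=|E(G)|-qn+\tbinom{q+1}2 .
\]
Counting equations gives
\begin{equation}\label{eq:lower}
f(G)\ge q-e(G).
\end{equation}

For the graph of a design, $\kappa-N=q-e(G)$, and generically
\begin{equation}\label{eq:dim}
\dim\mathcal S=f(G).
\end{equation}
To see this, project the positive semidefinite matrices of rank at most $q$ onto their entries on the edges of $G$. The kernel of the differential at $\Lambda\Lambda^\T$ is $\mathcal F(G,\Lambda)$. By the constant rank theorem, the fiber through a generic point has local dimension $f(G)$. By semialgebraic triviality \citep[Section~9.3]{bcr}, the whole fiber has that dimension. Finally, $\tilde\Psi$ is determined by $\tilde\Lambda\tilde\Lambda^\T$, and its positivity is an open condition.

A \emph{clique ordering} of a graph is an ordering of its vertices with two properties. The first $q+1$ vertices form a clique and carry all the loops. Each later vertex $x$ has a \emph{base} $S_x$ of $q$ earlier vertices such that $S_x\cup\{x\}$ is a clique. An edge is \emph{surplus} unless it joins two distinct vertices of the first clique or joins a vertex to its base. There are exactly $e(G)$ surplus edges.

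\subsection{Dimension of the identified set}

\begin{proof}[Proof of Theorem~\ref{theo:seq}]
Listing the variables in order of first appearance gives a clique ordering. Lemmas~\ref{lemma:shift}, \ref{lemma:rooted} and \ref{lemma:reduce}(i) give $f(G)\le\max\{q-e(G),1\}$. Combine this with Equations~\eqref{eq:lower} and \eqref{eq:dim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
A set $V_k$ with exactly $q$ elements is contained in every set linked to it, and can be discarded without changing $G$ or destroying linkage. So assume that $|V_k|>q$ for all $k$, and call the $(q+1)$-subsets of the $V_k$ \emph{facets}.

By linkage, the facets can be listed so that each one after the first is $S\cup\{j\}$, where $S$ is a $q$-subset of an earlier facet. Build $G$ by adding the facets in this order. If $j$ is a new vertex, give it the base $S$. If $j$ is an old vertex, the facet adds between $0$ and $q$ edges, all at $j$. Call this a \emph{closing step} if it adds at least one. We obtain a clique ordering whose surplus edges are those added in closing steps.

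As in the preceding proof, $f(G)=q-e(G)$ if $e(G)<q$, and $f(G)\le1$ otherwise. If the design is anchored bipartite, differentiating Equation~\eqref{eq:scale} at $\tau=1$ shows that its core has $f\ge1$. Then $f(G)\ge1$ by Lemma~\ref{lemma:delete}. It remains to assume that
\[
e(G)\ge q,\qquad f(G)=1,
\]
and to prove that the design is anchored bipartite.

\medskip\noindent\emph{Step 1: $G$ has a proper coloring with $q+1$ colors.}
Apply Lemma~\ref{lemma:reduce}(i) to obtain a rooted graph $G^*$ with $q+\rho$ roots. It has $f(G^*)\ge1$, so it is degenerate by Lemma~\ref{lemma:rooted}. If $\rho=1$, Lemma~\ref{lemma:reduce}(i) gives the coloring. Suppose that $\rho=2$. Degeneracy requires at least four roots, so $q\ge2$.

We count $(q+1)$-cliques. In $G^*$, two adjacent outer vertices have only $q-2$ common neighbors among the roots. No three outer vertices are pairwise adjacent, because their sets $M_x$ would be pairwise complementary in $D$. So a $(q+1)$-clique contains at most one outer vertex. There are $q+2$ such cliques among the roots and one for each outer vertex, making exactly $d$. By Lemma~\ref{lemma:cliques}, $G$ has at most $d$.

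On the other hand, $G$ has at least $d-q+\nu$ facets, where $\nu$ is the number of closing steps. Suppose that $G$ contains a $(q+2)$-clique $Z$. If $Z$ contains no facet, it supplies $q+2$ further $(q+1)$-cliques, for a total above $d$. If $Z$ contains a facet, declare all its $(q+1)$-subsets to be facets and list them first. They supply $q+2$ cliques and excess one. The other vertices supply $d-q-2$ more cliques. Since $e(G)\ge2$, a later closing step supplies another, and the total is again above $d$.

Thus $G$ has no $(q+2)$-clique, and the first one is created by a shift. Lemma~\ref{lemma:cliques} gives
\[
d\ge(d-q+\nu)+(q-1).
\]
Hence there is exactly one closing step $S\cup\{j\}$. Since $e(G)\ge q$, it adds all $q$ edges from $j$ to $S$. Let $G_0$ be the graph just after this step. Then $e(G_0)=q$, and $f(G_0)=1$ by Lemma~\ref{lemma:delete}. Color the first facet with $q+1$ colors, and give each later vertex of $G_0$ the color missing from its base. This is a proper coloring of the graph before the closing step. The $q\ge2$ surplus edges of $G_0$ have different pairs of end colors, and every pair contains the color of $j$. This contradicts Lemma~\ref{lemma:reduce}(ii).

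\medskip\noindent\emph{Step 2: $G$ is a tree of anchored pieces.}
Fix a proper coloring with $q+1$ colors. By Lemma~\ref{lemma:reduce}(ii), all surplus edges have the same two end colors $a,b$. The \emph{anchor set} of a facet consists of its $q-1$ vertices of the other colors. Let the \emph{piece} $G_T$ be the union of the facets with anchor set $T$. We claim that, at every stage of the construction:
\begin{itemize}
\item $G_T$ consists of the clique $T$, a connected bipartite graph $B_T$ colored by $a,b$, and all edges between them;
\item each piece after the first meets the union of the earlier pieces in a $q$-clique, which lies in one earlier piece and contains the colors $a$ and $b$.
\end{itemize}
The second property arranges the pieces in a tree and implies that every clique lies in one piece.

Consider the next facet $S\cup\{j\}$. If $j$ is new and has color $a$ or $b$, it is a new leaf of some $B_T$. If $j$ is new and has another color, it starts a new piece attached along $S$. If the facet adds no edges, it is already a clique of a piece. In a closing step, the only new edge is $js$, with colors $a,b$, and $S=T\cup\{s\}$. The cliques $T\cup\{j\}$ and $T\cup\{s\}$ both lie in $G_T$, since no other piece contains $T$. So this step adds an edge between two vertices of $B_T$. The claim follows by induction. It also follows that $e(G)$ is the sum of the cycle ranks $|E(B_T)|-|V(B_T)|+1$.

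\medskip\noindent\emph{Step 3: exactly one $B_T$ contains a cycle.}
At least one does, because $e(G)\ge1$. Suppose that two do, so that $q\ge2$. Cut the tree of pieces between them. This writes $G=G_1\cup G_2$, where the two graphs meet in a $q$-clique $S$ containing the colors $a,b$. Their excesses satisfy $e_1,e_2\ge1$ and $e_1+e_2\ge q$.

Partition $S$ into $L_1,L_2$ so that $|L_1|=\max\{1,q-e_1\}$, the color $a$ occurs in $L_1$, and the color $b$ occurs in $L_2$. Let $G_i^+$ be $G_i$ with loops added on $L_i$. Then $e(G_i^+)\ge q$. The $(q+1)$-cliques of $G_i$ are connected through common $q$-subsets, so $G_i^+$ has a clique ordering that begins with a clique containing $S$. Among its surplus edges are an edge with colors $a,b$ and a loop of color $a$ or $b$. (The number of surplus edges with given end colors does not depend on the ordering, as the proof of Lemma~\ref{lemma:reduce} shows.) Lemma~\ref{lemma:reduce}(ii) gives $f(G_i^+)=0$. Lemma~\ref{lemma:glue} then gives $f(G)=0$, a contradiction.

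\medskip\noindent\emph{Step 4: the core.}
Let $G_T$ be the piece in which $B_T$ has a cycle. Remove the other pieces, working inward from the leaves of the tree of pieces. In such a piece $G_{T'}$, the graph $B_{T'}$ is a tree. Delete its leaves until only the edge in the attaching clique remains, and then delete the one anchor outside that clique. Each deleted vertex has exactly $q$ neighbors.

Hence the core lies in $G_T$. It contains $T$ and every cycle of $B_T$, because together these form a graph of minimum degree at least $q+1$. Deleting $T$ makes the core bipartite, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:main}]
Part (i) follows from Equation~\eqref{eq:df}. For (ii), the information about the covariance matrix of a nonsingular Gaussian is positive definite. So the kernel of the information about $(\Lambda,\Psi)$ is the kernel of the differential of $(\Lambda,\Psi)\mapsto\Sigma_O$, which has dimension $f(G)+\binom q2$. For (iii), Theorem~\ref{theo:main} with $K=1$ shows that $(\Lambda\Lambda^\T,\Psi)\mapsto\Sigma$ is an immersion at generic points. It therefore preserves the dimension of $\mathcal S$.
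\end{proof}

\subsection{Uniqueness and necessity}

\begin{proof}[Proof of Theorem~\ref{theo:unique}]
We use a form of the stress argument of \citet{connelly}. Let $H$ be a subgraph of $G$ for which the functions $\lambda_i^\T\lambda_j$, $ij\in E(H)$, are algebraically dependent. Let $h$ be a nonzero polynomial relation of least degree among them. Define a symmetric matrix $\Omega$ whose entries on $E(H)$ are the partial derivatives of $h$, evaluated at the observed covariances, and whose other entries are zero. By minimality of the degree, $\Omega_{ij}\ne0$ generically whenever $h$ involves the edge $ij$.

Let $(\tilde\Lambda,\tilde\Psi)$ give the same $\Sigma_O$. The relation holds for all loading matrices, so we may differentiate it at both $\Lambda$ and $\tilde\Lambda$. This gives $\Omega\Lambda=\Omega\tilde\Lambda=0$. Hence $\Omega\Delta=0$, where $\Delta=\tilde\Lambda\tilde\Lambda^\T-\Lambda\Lambda^\T$.

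Suppose that a nonzero row $\omega$ of $\Omega$ is supported in one set $V_k$. It has at least $q+1$ nonzero entries, since $\omega^\T\Lambda=0$. The matrix $\Delta$ is diagonal on $V_k$, so $\omega_j\Delta_{jj}=0$ for all $j\in V_k$. Thus $\Lambda$ and $\tilde\Lambda$ have the same Gram matrix on some $q$ variables of $V_k$, and after a rotation these rows agree. Every other row in $V_k$ is determined by its inner products with them. The same argument passes across each overlap of size at least $q$, so $\tilde\Lambda=\Lambda$ and $\tilde\Psi=\Psi$. It remains to find such a row.

(a) Since $N>\kappa$, we can take $H=G$. Among the indices of nonzero rows of $\Omega$, let $x$ be one whose first appearance in the decomposable order is latest, say in $V_k$. Suppose that $\Omega_{xy}\ne0$, and let $V_l$ be the first set containing both $x$ and $y$. If $l>k$, both variables appeared before $V_l$, so both lie in one earlier set, a contradiction. Hence $y\in V_k$.

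(b), (c) We find a subgraph $G_0$ with $f(G_0)=0$ and a variable $x$ outside it that lies in some $V_k$ together with a set $C$ of $q+1$ vertices of $G_0$. This suffices for the following reason. If $G_0$ has $n_0$ vertices, it has $qn_0-\binom q2$ algebraically independent edges. Let $H$ consist of these and the $q+1$ edges from $x$ to $C$. Counting dimensions shows that $H$ is dependent. The relation $h$ must involve an edge at $x$, so row $x$ of $\Omega$ is nonzero and supported in $C$.

In case (b), build $G$ from the $(q+2)$-subsets of the $V_k$, each sharing $q+1$ vertices with an earlier one. Let $x$ be vertex number $2q+2$, and let $G_0$ be the graph just before $x$ appears. Each vertex after the first $q+1$ adds at least one to the excess, so $e(G_0)\ge q$.

In case (c), order the sets so that each shares at least $q$ variables with an earlier one. Let $V_k$ be the last to contain a new variable $x$, and let $G_0$ be the graph of $V_1,\ldots,V_{k-1},V_k\setminus\{x\}$. A set with $s\ge q$ old and $t$ new variables adds at least $t(s-q)+\binom t2$ to the excess; for the first set, take $s=q$. This amount is at least $t/2$ if $s+t\ge q+2$, and is always at least $(t-1)/2$. So $e(G_0)\ge(d-q-2)/2\ge q-1/2$, and therefore $e(G_0)\ge q$.

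In both cases, $G_0$ is the graph of a $q$-linked design and contains a $(q+2)$-clique. Theorem~\ref{theo:main} gives $f(G_0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
If the decomposable design is not $q$-linked, an edge of its junction tree \citep{lauritzen} has a separator $S$ with $|S|<q$. No set contains another, so $S$ separates two nonempty groups of variables in $G$. Reflect the loadings of one group in a generic hyperplane containing $\{\lambda_i:i\in S\}$. This preserves $\Sigma_O$ and changes the covariances between the groups.

For the second statement, take three sets with empty common intersection, pairwise intersections of size $\lceil q/2\rceil<q$, and $|V_1|\ge2q+1$. A complete block of at least $2q+1$ variables, any $q$ of whose loading vectors are independent, determines its loadings up to rotation \citep{anderson}. So the loadings on $V_1$ are determined. Each variable of $V_2\cap V_3$ has at least $q$ neighbors in $V_1$, so its loadings are determined too. Now $V_2$ and $V_3$ each contain at least $q$ determined rows, and these determine the rest.
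\end{proof}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[\sc Deleting a vertex]\label{lemma:delete}
Let $G$ have more than $q$ vertices, and let $x$ have no loop. If $x$ has at most $q$ neighbors, then $f(G)\ge f(G-x)$. If it has at least $q$ neighbors, then $f(G)\le f(G-x)$.
\end{lemma}
\begin{proof}
In terms of the rows $X_i$ of $X$, the equations at $x$ are $\lambda_j^\T X_x=-\lambda_x^\T X_j$, one for each neighbor $j$. For generic $\Lambda$, they have at least one solution $X_x$ in the first case and at most one in the second.
\end{proof}

Let $x\ne y$ be vertices, where $x$ has no loop. To \emph{shift $x$ to $y$} is to replace every edge $xj$ by $yj$, unless $yj$ is already an edge, in which case $xj$ is kept. In particular, an edge $xy$ becomes a loop at $y$ if $y$ has none. A shift preserves the excess.

\begin{lemma}[\sc Shifting]\label{lemma:shift}
If $G'$ is obtained from $G$ by a shift, then $f(G)\le f(G')$.
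\end{lemma}
\begin{proof}
Choose $\Lambda$ attaining $f(G')$. For $\tau\ne0$, let $P$ be the invertible matrix that replaces row $x$ by row $y$ plus $\tau$ times row $x$. Then $\mathcal T_{P\Lambda}=P\mathcal T_\Lambda P^\T$. So $\mathcal F(G,P\Lambda)$ is isomorphic to the space of $\Delta\in\mathcal T_\Lambda$ that vanish on the edges not at $x$ and satisfy
\[
\Delta_{yj}+\tau\Delta_{xj}=0\quad\text{for every edge }xj.
\]
When $yj$ is an edge, replace this equation by the equivalent one $\Delta_{xj}=0$. At $\tau=0$, the resulting system defines $\mathcal F(G',\Lambda)$. Its rank for small $\tau\ne0$ is at least its rank at zero.
\end{proof}

\begin{lemma}[\sc Cliques under shifting]\label{lemma:cliques}
In a loopless graph, a shift between nonadjacent vertices does not decrease the number of $(q+1)$-cliques. If it creates a $(q+2)$-clique in a graph that had none, it increases that number by at least $q-1$.
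\end{lemma}
\begin{proof}
The shift replaces the neighborhoods $\nb(x),\nb(y)$ by their intersection and their union. Any $q$-clique of $G-x-y$ lies in at least as many of the two new sets as of the two old ones. It lies in strictly more if it is in the union but in neither old set. A new $(q+2)$-clique is $C\cup\{y\}$, where $C$ is in the union but in neither old set. Each old set contains at most one of the $q+1$ subsets of $C$ of size $q$.
\end{proof}

\begin{definition}[\sc Rooted graph]
A graph is rooted at a clique $R$ of size $q+\rho$, $\rho\ge1$, if all loops are in $R$ and every other vertex has at least $q$ neighbors in $R$. The vertices in $R$ are roots, the others are outer vertices, and an edge between outer vertices is an outer edge. For an outer vertex $x$, let $M_x$ be the set of roots not adjacent to it, so that $|M_x|\le\rho$. Let $\ell$ be the number of loops, $m$ the number of outer edges, and $u=\sum_x(\rho-|M_x|)$.

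The graph is degenerate if $\rho\le2$, $u=0$, $m\ge1$, and there is a set $D$ of $2\rho$ roots without loops such that $M_x\cup M_j=D$ for every outer edge $xj$.
\end{definition}

A rooted graph has excess
\begin{equation}\label{eq:excess}
e=\tbinom\rho2+\ell+u+m.
\end{equation}

\begin{lemma}[\sc Rooted graphs]\label{lemma:rooted}
A rooted graph has $f=\max\{q-e,0\}$, unless it is degenerate and $e\ge q$. In that case, $f\le1$.
\end{lemma}
\begin{proof}
The second statement follows from the first. A degenerate graph has $\binom\rho2+\ell\le\binom\rho2+q-\rho=q-1$, so we can delete outer edges until $e=q-1$.

For the first statement, Equation~\eqref{eq:lower} gives the lower bound. We prove the upper bound by induction on $m$, for graphs that are nondegenerate or have $e<q$. Shifts and deletions of vertices of degree $q$ preserve $e$ and cannot decrease $f$.

\medskip\noindent\emph{The case $m=0$.}
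If $\ell\ge q$, keep $q$ loops. Their clique has $f=0$, and Lemma~\ref{lemma:delete} extends this to the other roots and then to the outer vertices.

If $\ell<q$, let $x$ be an outer vertex, or a root without a loop if there is no outer vertex. If $x$ has degree $q$, delete it. Otherwise shift it to a neighbor $s$ without a loop. The neighbors of $x$ form a clique, so this only trades $xs$ for a loop at $s$. Regard $x$ as an outer vertex afterward. Repeating these operations, we reach either $\ell=q$ or a $q$-clique with $e$ loops. The latter has $f=q-e$.

\medskip\noindent\emph{The case $m\ge1$ and $e>q$.}
It suffices to delete an outer edge and leave a nondegenerate graph. Suppose that every such deletion leaves a degenerate graph. Then $\rho\le2$, $u=0$ and $m\ge2$. If $m\ge3$, any two outer edges have the same set $D$, so the graph itself is degenerate, contrary to assumption. Hence $m=2$, and the two edges have different sets $D$. At least $2\rho+1$ roots then have no loop, so $e\le\binom\rho2+(q-\rho-1)+2=q$, a contradiction.

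\medskip\noindent\emph{The case $m\ge1$ and $e\le q$.}
We first make two reductions. If an end of an outer edge is adjacent to all roots, add it to $R$. Next, suppose that $xj$ is an outer edge and $s\in M_j$. Shift $x$ to $s$ if $s\in M_x$, if $s$ has a loop, or if $|M_x|<\rho$. Each of these operations leaves a rooted graph with fewer outer edges and with $u\ge1$, so induction applies. We may therefore assume that, for every outer edge $xj$, the sets $M_x$ and $M_j$ are disjoint, have size $\rho$, and carry no loops.

Among the ends of outer edges, choose $x$ with the smallest number $t$ of outer neighbors. Then $m\ge\binom{t+1}2$. Let $J$ be the set of these neighbors, and let $U$ be the set of roots without loops that are adjacent to $x$. We have $M_j\subseteq U$ for $j\in J$, and by Equation~\eqref{eq:excess},
\begin{equation}\label{eq:U}
|U|=q-\ell=(q-e)+\tbinom\rho2+u+m\ \ge\ \tbinom\rho2+\tbinom{t+1}2 .
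\end{equation}
For $Y\subseteq U$, put $J(Y)=\{j\in J:M_j\cap Y=\emptyset\}$. Call $Y$ \emph{balanced} if $|J(Y)|=|Y|$.

Given a balanced $Y$, shift $x$ to each of its elements in turn. Every edge from $x$ to $Y$ becomes a loop. Every edge $xj$ with $j\in J\setminus J(Y)$ becomes an edge from $j$ to a root. This leaves $x$ with $q-|Y|+|J(Y)|=q$ neighbors, and we delete it. The resulting graph $G_Y$ is rooted, has the same excess, and has fewer outer edges. So it suffices to find a balanced $Y$, with $G_Y$ nondegenerate if $e=q$.

\smallskip
\emph{(a) The sets $M_j$, $j\in J$, are not all equal.}
Then $t\ge2$, and some root $s$ lies in some but not all of them. The set $\{s\}$ satisfies
\begin{equation}\label{eq:adm}
|Y|\le|J(Y)|\le t-|Y|.
\end{equation}
Let $Y\subseteq U$ be maximal among the sets that contain $s$ and satisfy Equation~\eqref{eq:adm}. Put $k=|J(Y)|$ and $\delta=k-|Y|$. If $\delta=0$, then $Y$ is balanced.

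Otherwise, let $W=\cup_{j\in J(Y)}M_j$. Adding an element of $W$ to $Y$ preserves the second inequality in Equation~\eqref{eq:adm}, so it must violate the first. Hence each element of $W$ lies in at least $\delta$ of the sets $M_j$, $j\in J(Y)$, and $|W|\le k\rho/\delta$. Adding any $\delta$ elements of $U\setminus(Y\cup W)$ makes $Y$ balanced. Such elements exist provided that
\begin{equation}\label{eq:need}
|U|\ge k(1+\rho/\delta).
\end{equation}
We have $1\le\delta\le k\le(t+\delta)/2$. If $t=2$, then $k=\delta$, and the right side of Equation~\eqref{eq:need} is at most $2+\rho\le\binom\rho2+3$. If $t\ge3$, then
\[
k\Big(1+\frac\rho\delta\Big)\le\frac{(t+\delta)(\rho+\delta)}{2\delta}\le\frac{(t+1)(\rho+1)}2\le\binom\rho2+\binom{t+1}2 .
\]
The middle inequality holds at $\delta=1$ and $\delta=t$, and hence between them by convexity. The last is equivalent to $\rho^2-(t+2)\rho+t^2-1\ge0$, whose discriminant $-3t^2+4t+8$ is negative. Thus Equation~\eqref{eq:U} implies Equation~\eqref{eq:need}. The balanced set contains $s$, so some $j\in J$ gains a root neighbor. Then $G_Y$ has $u\ge1$ and is nondegenerate.

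\smallskip
\emph{(b) The sets $M_j$, $j\in J$, all equal one set $M$.}
Every $t$-subset of $U\setminus M$ is balanced. Note that $\binom\rho2-\rho\ge-1$, with equality only for $\rho\le2$. So Equation~\eqref{eq:U} gives $|U\setminus M|\ge t$, unless $e=q$, $\rho\le2$, $u=0$ and $m=t=1$. That would be a degenerate graph with $e=q$, which is excluded.

Choose such a subset $Y$, and suppose that $e=q$ and that $G_Y$ is degenerate, with set $D$. Since the original graph is nondegenerate, $D\ne M_x\cup M$. These sets have the same size, so $D$ contains a root $s\in U\setminus M$. Choose $Y$ again so that it contains $s$. The outer edges of $G_Y$ and their sets of nonadjacent roots are unchanged, but $D$ now carries a loop. Thus $G_Y$ is nondegenerate.
\end{proof}

\begin{lemma}[\sc Reduction to a rooted graph]\label{lemma:reduce}
Let $G$ have a clique ordering.
\begin{enumerate}
\item[(i)] A sequence of shifts between nonadjacent vertices turns $G$ into a rooted graph. If it has $q+\rho$ roots, then $G$ without its loops has a proper coloring with $q+\rho$ colors.
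\item[(ii)] Suppose that the vertices are given $q+1$ colors, with distinct colors on the first clique and on each set $S_x\cup\{x\}$. If $e(G)\ge q$ and $f(G)>0$, then there are colors $a\ne b$ such that every surplus edge either has end colors $a,b$, or has both ends of one color other than $a,b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the first clique as $R$, and process the other vertices in order. For (i), add $x$ to $R$ if it is currently adjacent to all of $R$, and otherwise shift it to a nonadjacent root. For (ii), shift $x$ to the root of its own color. Let $\pi$ send each vertex already shifted to its target, and fix every other vertex.

Let $C$ be any clique of $G$ in case (i), or any set $S_z\cup\{z\}$ in case (ii). At every stage, $\pi$ is injective on $C$, and $\pi(C)$ is a clique of the current graph. Indeed, suppose that $x\in\pi(C)$ is shifted to $r$. Then $r\notin\pi(C)$, by nonadjacency in (i) and by color in (ii). The shift makes $r$ adjacent to the rest of $\pi(C)$. Shifts of other vertices remove no edge of $\pi(C)$.

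In particular, when $x$ is processed, it is adjacent to the $q$ roots $\pi(S_x)$, and none of them is its target. These edges are kept, because $R$ is a clique. So the final graph $G^*$ is rooted. In case (i), the final map $\pi$ is injective on every edge between distinct vertices, so it is a proper coloring.

In case (ii), the shifts preserve the number of edges with each pair of end colors. Let $n_c$ be the number of vertices of color $c$. For $c\ne c'$, any clique ordering compatible with the coloring has exactly $n_c+n_{c'}-1$ nonsurplus edges with end colors $c,c'$. This applies both to $G$ and to $G^*$, where each outer vertex has the roots of the other colors as its base. So the two graphs have the same numbers of surplus edges with each pair of end colors.

By Lemmas~\ref{lemma:shift} and \ref{lemma:rooted}, $G^*$ is degenerate with $\rho=1$. Let $a,b$ be the colors of its set $D$. Each outer vertex is nonadjacent exactly to the root of its own color. Hence the surplus edges of $G^*$ are outer edges with colors $a,b$ and loops of other colors.
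\end{proof}

\begin{lemma}[\sc Gluing]\label{lemma:glue}
Let $G=G_1\cup G_2$, where $G_1$ and $G_2$ meet in a $q$-clique $S$ that is partitioned into $L_1,L_2$. If adding loops on $L_i$ to $G_i$ gives $f=0$ for $i=1,2$, then $f(G)=0$.
\end{lemma}
\begin{proof}
Choose loading matrices $\Lambda_1,\Lambda_2$ attaining these values, normalized so that their rows in $S$ form the identity matrix. Let $P$ be the diagonal matrix on the vertices of $G_2$ with entries $\tau>0$ on $L_1$ and $1$ elsewhere. The rows of $\Lambda_2'=P\Lambda_2P_{SS}^{-1}$ in $S$ again form the identity, and $\mathcal F(G_2,\Lambda_2')=P\mathcal F(G_2,\Lambda_2)P$. Join $\Lambda_1$ and $\Lambda_2'$ into a loading matrix $\Lambda$ for $G$.

Take $\Delta\in\mathcal F(G,\Lambda)$, and let $\alpha_i$ be the norm of its diagonal on $L_i$. An element of $\mathcal F(G_i,\Lambda_i)$ is determined linearly by its diagonal on $L_i$. Hence there is a constant $C$, independent of $\tau$, with
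\[
\alpha_2\le C\alpha_1,\qquad \alpha_1\le C\tau^2\alpha_2 .
\]
For small $\tau$, both norms vanish, so $\Delta$ vanishes on both vertex blocks. In particular, its rows in $S$ vanish. Writing $\Delta=\Lambda X^\T+X\Lambda^\T$, this says that $X_S$ is skew-symmetric and $X=\Lambda X_S$. Therefore $\Delta=0$.
\end{proof}

\end{document}
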